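\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\title{Stable Seat Arrangements for Agents on a Line:\\ Graph Searches and PLS-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{seat arrangement} with $1$-dimensional preferences, agents are points on a line and want their neighbours in a seat graph to be close to them. We ask whether the left-to-right order of the agents is enough to seat them so that no two want to swap. If agents care only about their best neighbour, it is: on every seat graph, it suffices to fill the seats in depth-first order. Breadth-first order plays the same role for the worst neighbour. Among deterministic rules that see only the edges at seats already filled, these two searches are the only ones that always work, up to the last two seats. If agents add up their valuations, the order is not enough, even on a cubic graph. Moreover, on general seat graphs, finding an exchange-stable arrangement is then PLS-complete, although the positions are given and the preferences are $1$-dimensional and strict.
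\end{abstract}

\section{Introduction}
Suppose that we are hosting a dinner for the members of a parliament, each of whom would like to sit near colleagues with similar views. We can rank our guests from left to right, but we do not know how far apart they are. In particular, we cannot tell whether a given guest prefers the colleague just to her left in this ranking or the one just to her right. Can we still lay out the place cards so that no two guests will want to trade places?

This is a question about \textsc{seat arrangement} \cite{bodlaender}, in which agents are assigned to the vertices of a seat graph. Rodr\'iguez \cite{rodriguez} considers three ways for an agent to evaluate a seat: by her best neighbour (\emph{B-utility}), by her worst neighbour (\emph{W-utility}), or by the sum of her valuations of her neighbours (\emph{S-utility}). He shows that, for $1$-dimensional preferences and S- or W-utility, seating the agents consecutively along paths and cycles gives an exchange-stable arrangement.

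That procedure never looks at a distance. We call an order of the seats \emph{universal} if filling the seats in that order, from the leftmost agent to the rightmost, is exchange-stable whatever the distances are. We ask whether every seat graph has a universal order, which rules find one, and how hard it is to find a stable arrangement if we cannot rely on one.

\subsection{Our contribution}
Under B-utility, every depth-first order of every seat graph is universal (Theorem~\ref{thm:dfs}). This is the counterpart of the fact that breadth-first orders are universal under W-utility, for which we claim no novelty (see Section~\ref{sec:related}). We then prove a converse for both utility types. A deterministic rule that sees only the edges at filled seats, and always produces a universal order, must follow the corresponding search until two seats remain (Theorem~\ref{thm:converse}).

Under S-utility, a cubic graph on $16$ vertices has no universal order (Proposition~\ref{prop:noorder}). Our main result is that knowing the distances does not make the problem easy. On general seat graphs, finding an exchange-stable arrangement is PLS-complete, even for strict $1$-dimensional preferences with distinct integer positions written in binary (Theorem~\ref{thm:pls}). Such an instance has only one number per agent, and its seat graph is unweighted. Table~\ref{tab} summarises the results.

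\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Utility & Universal order & Only local rule & Finding a stable arrangement\\
\hline
B & always [T\ref{thm:dfs}] & depth-first [T\ref{thm:converse}] & linear time [T\ref{thm:dfs}]\\
W & always [P\ref{prop:bfs}], cf.\ \cite{bilo} & breadth-first [T\ref{thm:converse}] & linear time [P\ref{prop:bfs}], cf.\ \cite{bilo}\\
S & not always [P\ref{prop:noorder}] & none [P\ref{prop:noorder}] & PLS-complete [T\ref{thm:pls}]\\
\hline
\end{tabular}
\caption{Results for $1$-dimensional preferences and arbitrary seat graphs. T and P refer to theorems and propositions. Uniqueness is up to the last two seats, and the running times assume that the agents are already sorted.}
\label{tab}
\end{table}

\subsection{Related work}\label{sec:related}
\textsc{Seat arrangement} is due to Bodlaender et al.\ \cite{bodlaender}; restricted graphs and preferences are studied in \cite{berriaud,ceylan}. For symmetric preferences and S-utility, Massand and Simon \cite{massand} show that exchange-stable arrangements exist and that finding one is PLS-complete. Theorem~\ref{thm:pls} extends this hardness to preferences on a line. For symmetric preferences, Rodr\'iguez \cite{rodriguez} proves existence under W-utility and gives an $O(n^3)$ algorithm under B-utility. That algorithm compares the valuations of different pairs of agents, which the order alone does not allow.

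The Schelling games with continuous types of Bil\`o et al.\ \cite{bilo} also place points of a line on a graph. Their maximum-distance cost is W-utility, and they prove that stable arrangements exist for it on general graphs. We also recall the breadth-first construction from that work, although we have not rechecked its exact statement, and we attribute the idea of Proposition~\ref{prop:bfs} to them. De la Haye et al.\ \cite{delahaye} show that sorted assignments to disjoint cliques are stable for maximum, average and threshold costs. Graph searches have well-known combinatorial characterisations \cite{corneil}; Theorem~\ref{thm:converse} gives one in terms of stability.

Our reduction starts from a theorem of Scheder and Tantow \cite{scheder} on lexicographic satisfiability. It uses two standard ideas from PLS-hardness proofs \cite{krentel,schaffer}: evaluating a circuit through constraints of decreasing priority, and keeping an active and an inactive copy of the same data. The argument for Claim~\ref{cl:class} is familiar from swaps under single-peaked preferences \cite{damamme}.

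\subsection{Paper outline}
Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:bw} treats B-utility and W-utility, and Section~\ref{sec:s} treats S-utility. Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prel}
An instance has $n$ agents, valuations $f_p(q)$ for distinct agents $p,q$, and a simple undirected \emph{seat graph} $G$ on $n$ vertices, called \emph{seats}. An \emph{arrangement} is a bijection from agents to seats. The B-, W- and S-utility of $p$ are the maximum, the minimum and the sum of $f_p(q)$ over the agents $q$ seated next to $p$. All three are $0$ on an isolated seat. Two agents \emph{block} if swapping their seats strictly increases both of their utilities. An arrangement is \emph{exchange-stable}, or simply \emph{stable}, if no two agents block. STA is the problem of finding a stable arrangement.

As in \cite{rodriguez}, preferences are \emph{$1$-dimensional} if each agent $p$ has a position $l_p\in\mathbb R$ and
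\[
f_p(q)=D-|l_p-l_q|+1,
\]
where $D$ is the largest distance between two agents. They are \emph{strict} if no agent gives the same valuation to two others.

Number the agents so that $l_1\le\dots\le l_n$. The \emph{sorted arrangement} of an order $v_1,\dots,v_n$ of the seats puts agent $i$ on $v_i$. For $U\in\{B,S,W\}$, the order is \emph{$U$-universal} if its sorted arrangement is stable under $U$-utility for all $l_1\le\dots\le l_n$. A blocking pair survives small changes of the positions, so requiring distinct positions would give the same notion.

When $v_k$ is chosen, the seats $v_1,\dots,v_{k-1}$ are \emph{filled} and the others are \emph{free}. The choice is \emph{depth-first} if $v_k$ is adjacent to the latest filled seat that has a free neighbour. It is \emph{breadth-first} if $v_k$ is adjacent to the earliest such seat. If no filled seat has a free neighbour, every choice is of both kinds. An order is depth-first (breadth-first) if all its choices are. Such orders can be computed in time linear in the size of $G$.

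The positive results use only that valuations are positive and have the following two properties.
\begin{itemize}
\item[(P1)] If $p<q<r$ or $r<q<p$, then $f_p(q)\ge f_p(r)$.
\item[(P2)] There are no $s<p<q<r$ with $f_p(r)>f_p(s)$ and $f_q(s)>f_q(r)$.
\end{itemize}
For $1$-dimensional preferences (P1) is immediate, and a violation of (P2) would give $l_p>(l_s+l_r)/2>l_q$.

PLS is the class of polynomial local search problems \cite{jpy}. A reduction maps instances forward and solutions back, both in polynomial time.

\section{B-utility and W-utility}\label{sec:bw}
In a sorted arrangement we identify agent $i$ with seat $v_i$, and write $\mathcal N(i)$ for her set of neighbours. Since valuations are positive, nobody gains by moving to an isolated seat. Hence neither member of a blocking pair is on one. We begin by describing how two agents can disagree.

\begin{lemma}\label{lem:cross}
Assume (P1) and (P2). Let $p<q$ and $r,s\notin\{p,q\}$. If $f_p(r)>f_p(s)$ and $f_q(s)>f_q(r)$, then $p<s$ and $r<q$.
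\end{lemma}
\begin{proof}
Suppose that $s<r$. By (P1), the first inequality forces $s<p$ and the second forces $q<r$. This contradicts (P2), so $r<s$. Now $s<p$ would contradict (P1) for $p$, and $q<r$ would contradict (P1) for $q$.
\end{proof}

\begin{theorem}\label{thm:dfs}
For positive valuations satisfying (P1) and (P2), the sorted arrangement of any depth-first order of any seat graph is stable under B-utility. In particular, every depth-first order is B-universal.
\end{theorem}
\begin{proof}
Suppose that $p<q$ block. Let $r$ be the best neighbour of $p$ after the swap. Then $p$ strictly prefers $r$ to everyone in $\mathcal N(p)$. Since $p$ and $q$ are adjacent after the swap only if they were before, $r\ne q$, and so $r\in\mathcal N(q)\setminus\{p\}$. Likewise, $q$ strictly prefers some $s\in\mathcal N(p)\setminus\{q\}$ to everyone in $\mathcal N(q)$.

Lemma~\ref{lem:cross} gives $p<s$. Thus $p$ has a later neighbour, and the depth-first rule gives $p+1\in\mathcal N(p)$. By (P1), agent $p$ strictly prefers no later agent to $p+1$, so $r<p$. When seat $p$ was chosen, the filled seat $r$ had the free neighbour $q$. Hence $p$ has a neighbour $r'$ with $r\le r'<p$. Then $f_p(r')\ge f_p(r)$ by (P1), a contradiction.
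\end{proof}

We include a proof of the corresponding statement for W-utility (cf.\ \cite{bilo}), under the same assumptions.

\begin{proposition}\label{prop:bfs}
For positive valuations satisfying (P1) and (P2), the sorted arrangement of any breadth-first order of any seat graph is stable under W-utility.
\end{proposition}
\begin{proof}
Suppose that $p<q$ block. Let $s$ be a worst neighbour of $p$ and $r$ a worst neighbour of $q$. Each agent must lose this neighbour in the swap, so $r,s\notin\{p,q\}$. Each acquires the other's, so $f_p(r)>f_p(s)$ and $f_q(s)>f_q(r)$. Lemma~\ref{lem:cross} gives $p<s$ and $r<q$. Agent $q$ strictly prefers everyone in $\mathcal N(p)\setminus\{q\}$ to $r$. By (P1), all neighbours of $p$ therefore come after $r$.

If $r<p$, then $r$ had the free neighbour $q$ when seat $p$ was chosen. The breadth-first rule then gives $p$ a neighbour no later than $r$, a contradiction. Hence $p<r$, and $p$ has no earlier neighbour. So no filled seat had a free neighbour when $p$ was chosen. Since $p$ has the later neighbour $s$, the next choice satisfies $p+1\in\mathcal N(p)$. But $p+1\le r$, again a contradiction.
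\end{proof}

Both searches discover the graph as they go. A \emph{local rule} is a function that chooses $v_k$ given the set of seats, the list $v_1,\dots,v_{k-1}$, and all edges with an endpoint in this list. We place no limit on its running time.

\begin{theorem}\label{thm:converse}
If a local rule produces a B-universal order on every seat graph, then its first $n-2$ choices on any seat graph with $n$ vertices are depth-first. If it produces a W-universal order on every seat graph, then these choices are breadth-first.
\end{theorem}
\begin{proof}
Suppose that on some graph the choice of $v_k$, with $k\le n-2$, is not of the required kind. Let $v_a$ be the latest (for B) or earliest (for W) filled seat with a free neighbour, and let $y$ be such a neighbour. Then $v_k$ is not adjacent to $v_a$. Let $z$ be a free seat other than $v_k$ and $y$.

Replace all edges between free seats by the single edge $v_kz$. The rule makes the same first $k$ choices on the new graph. Let $q>k$ be the agent that it eventually puts on $y$. We give positions for which $k$ and $q$ block.

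For B-utility, put the agents before $a$ at $0$, the agents $a,\dots,k$ at $1$, and the rest at $3$. All filled neighbours of $v_k$ precede $v_a$, and $y$ has only filled neighbours, including $v_a$. The swap reduces the distance from $k$ to her nearest neighbour from at least $1$ to $0$. For $q$ it reduces this distance from $2$ to $0$.

For W-utility, put the agents $1,\dots,a$ at $0$, the agents $a+1,\dots,k$ at $1$, and the rest at $3$. Now all filled neighbours of $v_k$ follow $v_a$. The swap reduces the distance from $k$ to her farthest neighbour from $2$ to $1$. For $q$ it reduces this distance from $3$ to at most $2$.
\end{proof}

\section{S-utility}\label{sec:s}
Under S-utility, even a rule that sees the whole graph cannot always succeed without the distances.

\begin{proposition}\label{prop:noorder}
Let $G$ be connected and regular. If deleting some vertex $o$ leaves at least three components, then $G$ has no S-universal order.
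\end{proposition}
\begin{proof}
Fix an S-universal order, and identify agents with seats. Suppose that some $q<n$ has no later neighbour. By connectivity there is an edge $pr$ with $p<q<r$. Put the agents before $q$ at $0$ and the rest at $1$. As $G$ is regular, say of degree $d$, each agent wants to minimise her total distance to her neighbours. Let $e=1$ if $p$ and $q$ are adjacent, and $e=0$ otherwise. Swapping $p$ and $q$ reduces the total of $p$ from at least $1+e$ to $e$, and that of $q$ from $d$ to at most $d-1$. This is a contradiction.

So only the last seat lacks a later neighbour. By reflecting the line, only the first seat lacks an earlier neighbour. If a component of $G-o$ has a seat after $o$, then its last seat has no later neighbour. Otherwise its first seat has no earlier neighbour. Thus every component contains $v_1$ or $v_n$, and there are at most two.
\end{proof}

For a cubic example on $16$ vertices, take three complete graphs on four vertices, subdivide one edge of each, and join the three subdivision vertices to a new vertex $o$.

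We now turn to the case in which the positions are known.

\begin{theorem}\label{thm:pls}
On general seat graphs, STA under S-utility is PLS-complete for strict $1$-dimensional preferences with distinct integer positions given in binary.
\end{theorem}

The idea is to represent a sign $s_i$ by the way in which two agents, at $w_i$ and $-w_i$, occupy two seats. For signs $\alpha,\beta$ and positive $w,w'$ we have
\begin{equation}\label{eq:min}
|\alpha w-\beta w'|=\max(w,w')-\alpha\beta\min(w,w').
\end{equation}
So an edge of the seat graph couples two signs with strength $\min(w_i,w_j)$, and we cannot choose this strength edge by edge. We first show that such restricted couplings already give a hard problem. We then build a seat graph on which every stable arrangement has the intended form.

\subsection{A triangular local search problem}
An instance of \textsc{triangular flip} has Boolean variables $y_1,\dots,y_N$ and one \emph{cost} for each variable,
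\[
\varphi(y_i)=\sum_{j<i}J_{ij}y_iy_j+\sum_{j\le i}g_{ij}y_j+\text{constant},
\]
where $J_{ij}\in\{-1,0,1\}$ and the numbers $2g_{ij}$ are integers given in unary. The task is to find a \emph{local optimum}: an assignment in which no flip of one variable decreases $(\varphi(y_1),\dots,\varphi(y_N))$ lexicographically. A variable does not occur in earlier costs. So, in a local optimum, each variable minimises its own cost given the earlier variables.

We use the following theorem of Scheder and Tantow \cite[Theorem~3]{scheder}. Given an ordered list of clauses with at most four literals each, it is PLS-complete to find an assignment in which no flip of one variable lexicographically increases the vector of truth values of the clauses.

\begin{lemma}\label{lem:tri}
\textsc{Triangular flip} is PLS-hard.
\end{lemma}
\begin{proof}
Take an ordered list of clauses over a vector $x$ of variables. We may assume that no clause is empty or contains a variable twice. Our instance starts with the variables of $x$, each with cost $0$. These are followed by blocks and then by two controllers.

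\medskip\noindent\emph{Blocks.}
Process the clauses in order. For each clause, and each choice of one of its literals as $\lambda_0$, write the clause as $\lambda_0\vee\dots\vee\lambda_r$. Append a block of new variables $a_0,\dots,a_r,b_0,\dots,b_r,c,t$, with $\varphi(a_0)=\varphi(b_0)=0$ and
\begin{align*}
\varphi(a_j)&=a_j(1-\lambda_j+a_0+\dots+a_{j-1}) &&(j\ge1),\\
\varphi(b_j)&=b_j(1-\lambda_j+b_0+\dots+b_{j-1}) &&(j\ge1),\\
\varphi(c)&=c\,(1-a_0-\dots-a_r)+(1-c)(1-b_0-\dots-b_r),\\
\varphi(t)&=t(1-\lambda_0)+(1-t)(a_0+b_0).
\end{align*}
Each of the vectors $a$ and $b$ can point to a literal. We call $a$ \emph{active} if $c=1$, and $b$ active if $c=0$.

Let $x'$ be obtained from $x$ by making the first flip that improves the vector of truth values, with $x'=x$ if there is none. For a given block, let $j^*$ be the least $j\ge1$ such that $\lambda_j$ is true under both $x$ and $x'$, and let $j^*=0$ if there is none. Let $e$ be the unit vector with a $1$ in position $j^*$. We give each block variable a \emph{target} value:
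\begin{itemize}
\item the target of both $a$ and $b$ is $e$;
\item the target of $t$ is $1$ if and only if $j^*=0$;
\item the target of $c$ is $1$ if and only if $a=e$.
\end{itemize}

\noindent\emph{Controllers.}
The first controller handles all variables $a_j,b_j,t$. Take a polynomial-size circuit that computes their targets from $x$, using NOT gates and NAND gates with two distinct inputs. Let each target be computed by two different gates. Append a variable $g$ for each gate, in topological order. Its cost is $g(u-\frac12)$ for a NOT gate with input $u$, and $g(u+u'-\frac32)$ for a NAND gate with inputs $u,u'$. In a local optimum all gates have their correct values.

For each handled variable $v$, with target gates $g,g'$, append a variable $z$ with cost
\[
\varphi(z)=(z-\tfrac12)(\tfrac32-g-g'-v).
\]
In a local optimum $z$ equals the target of $v$. If $v$ differs from its target, flipping $v$ therefore decreases $\varphi(z)$, and changes no other cost of this controller.

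The second controller is built in the same way and comes last. It handles the variables $c$, and computes their targets from $x$ and the vectors $a$. No variable $c$ occurs in the first controller. All costs have the required form, and every local optimum has the following property.
\begin{itemize}
\item[$(\dagger)$] If a block variable differs from its target, then flipping it increases some cost of its block.
\end{itemize}
Indeed, otherwise the flip would decrease a cost of its controller without increasing any earlier cost.

\medskip\noindent\emph{Correctness.}
Fix a local optimum and a block. The costs $\varphi(a_j)$ and $\varphi(b_j)$ are nonnegative and vanish when their variable is $0$, so they are all $0$. Hence each of $a,b$ contains at most one $1$, and has it in a position $j\ge1$ only if $\lambda_j$ is true. The active vector contains a $1$. Otherwise, setting its entry in position $0$ to $1$ would decrease $\varphi(c)$ and change no earlier cost.

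Suppose that $x'\ne x$. We examine the effect on the block of replacing $x$ by $x'$.

\emph{Case 1: the clause is false under $x$.} Then $a_j=b_j=0$ for $j\ge1$, so $a_0+b_0\ge1$. The target of $t$ is $1$, and $(\dagger)$ gives $t=1$. Thus the replacement decreases $\varphi(t)$ if $\lambda_0$ becomes true, and has no other effect on the block.

\emph{Case 2: the clause is true under both $x$ and $x'$.} These assignments differ in one variable, so some literal is true under both. Hence $\lambda_{j^*}$ is true under both. If $j^*=0$, then $t=1$ by $(\dagger)$.

Changing an entry of the inactive vector to $0$ increases no cost of the block. Neither does changing the inactive vector from $0$ to $e$. By $(\dagger)$, the inactive vector equals $e$. Both vectors now contain exactly one $1$, so flipping $c$ changes no cost of the block, and $c$ equals its target. If $a\ne e$, then $c=0$ and $a$ is inactive, a contradiction. Hence $a=e$, $c=1$ and $b=e$. Finally, if $j^*\ge1$, then $a_0=b_0=0$, and $t=0$ by $(\dagger)$. All costs of the block are therefore $0$, both before and after the replacement.

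Consider the first clause whose truth value differs under $x$ and $x'$. It changes from false to true. By the two cases, the replacement increases no cost in its blocks or in earlier blocks. It decreases a cost in the block whose literal $\lambda_0$ becomes true. This contradicts local optimality. So $x'=x$, and $x$ solves the given instance.
\end{proof}

\subsection{The construction}
Take an instance of \textsc{triangular flip}. Substitute $y_i=(1+s_i)/2$, multiply the costs by $-4$, drop constants, and rename $-J_{ij}$ as $J_{ij}$. The task becomes to find $s\in\{-1,1\}^N$ such that no flip lexicographically increases $(\psi_1,\dots,\psi_N)$, where
\[
\psi_i(s)=\sum_{j<i}J_{ij}s_is_j+\sum_{j\le i}h_{ij}s_j
\]
and the $h_{ij}$ are polynomially bounded integers. Let $H=1+\max|h_{ij}|$, and set
\begin{gather*}
\nu=2(H+1)N,\qquad \Gamma=100\nu,\qquad w_i=(4\Gamma N)^{-i},\qquad n_0=\nu+\Gamma(N+1)+1,\\
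K=2n_0+1,\quad A=4K,\quad m=5n_0,\quad \Lambda=6m,\quad \Delta=60mK^2,\quad M=100\Delta.
\end{gather*}
A flip changes each $\psi_i$ by an integer of absolute value at most $2(N+H)$, and $2(N+H)\sum_{j>i}w_j<w_i$. So it suffices to find $s$ such that no flip increases
\[
\Psi(s)=\sum_{i=1}^N w_i\psi_i(s).
\]

Until the last step of the proof we allow rational and repeated positions in $[-A,A]$, and use the valuations $f_p(q)=2A-|l_p-l_q|$.

\medskip\noindent\emph{Inner agents and seats.}
There are $n_0$ of each, divided into $N+1$ \emph{levels}. Level $i\le N$ has $H+1$ agents at $w_i$ and $H+1$ agents at $-w_i$. Its seats are $z_i^+$, $z_i^-$ and two sets $T_i^+,T_i^-$ of $H$ seats each. Level $N+1$ has $\Gamma(N+1)+1$ agents at $0$, and a clique $Z$ of that many seats. Add the following edges, where $\varepsilon$ ranges over both signs.
\begin{itemize}
\item For $j<i$ with $J_{ij}\ne0$, join $z_j^\varepsilon$ to $z_i^{\varepsilon J_{ij}}$.
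\item For $j\le i$ with $h_{ij}\ne0$, join $z_j^\varepsilon$ to $|h_{ij}|$ seats of $T_i^{\varepsilon\operatorname{sgn}h_{ij}}$.
\item Join each seat of level $i\le N$ to $\Gamma i$ seats of $Z$.
\end{itemize}
Thus every seat of level $k\le N+1$ has exactly $\Gamma k$ neighbours in $Z$.

\medskip\noindent\emph{Price agents and seats.}
These add a chosen small amount to the utility of each inner seat. Number the inner seats $1,\dots,n_0$. If seat $v$ has level $k$, and has $n_{v,j}$ neighbours of level $j$, define $\delta_v$ by
\begin{equation}\label{eq:delta}
2\delta_v=\frac\Gamma2\sum_{j<k}w_j+\sum_{j\le N}n_{v,j}w_j .
\end{equation}
Then $0\le2\delta_v\le\Gamma Nw_1=\frac14$. For each $v$, create four agents at $\pm(v-\delta_v)$ and $\pm(K-v)$. Create four seats adjacent to $v$, and give them the \emph{classes} $\pm v$ and $\pm(K-v)$.

The inner and price agents together are the $m$ \emph{middle} agents, and likewise for seats. Inner seats have class $0$. The class of a middle agent is the integer nearest to her position, which is within $\frac14$ of it. Each class $c$ with $0<|c|<K$ has exactly one agent and one seat.

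\medskip\noindent\emph{Outer agents and seats.}
Create $M$ \emph{left} agents at $-A$ and $M$ \emph{right} agents at $A$. Create two cliques $L,R$, each of $M$ numbered seats, with no edges between them. For a middle seat $v$, let $c_v$ be its class and $d_v$ its number of middle neighbours. Let $\theta_v=\pm4\nu$ if $v$ lies in some $T_i^\pm$, and $\theta_v=0$ otherwise. Put
\[
\mu_v=-d_v-\Lambda c_v^2,\qquad \tau_v=2A\Lambda c_v+\theta_v .
\]
Join $v$ to the first $75\Delta+\mu_v-\tau_v$ seats of $L$ and to the first $75\Delta+\mu_v+\tau_v$ seats of $R$. Since $|\mu_v|+|\tau_v|\le54mK^2+5m\le\Delta$, both numbers lie between $74\Delta$ and $76\Delta$.

This completes the construction, which takes polynomial time.

\subsection{Stable arrangements of the construction}
Fix a stable arrangement. Let $\Sigma_L$ and $\Sigma_R$ be the sums of the positions of the agents in $L$ and in $R$. The multiset of positions is symmetric about $0$, and replacing every agent by her mirror image preserves stability. So we may assume that $\Sigma_L\le\Sigma_R$. We determine the arrangement from the outside in.

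\begin{claim}\label{cl:outer}
The left agents fill $L$, and the right agents fill $R$.
\end{claim}
\begin{proof}
A left agent and an agent at $x$ value each other at $A-x$. For a right agent the value is $A+x$. Let $L_0$ and $R_0$ be the first $74\Delta$ seats of $L$ and $R$. These are adjacent to all middle seats. So a right agent in $L_0$ and a left agent in $R_0$ would each gain $\Sigma_R-\Sigma_L+2A>0$ by swapping. Hence $L_0$ has no right agent, or $R_0$ has no left agent. In either case, counting shows that $L$ has at least $74\Delta-m\ge73\Delta$ left agents and $R$ has at least $73\Delta$ right agents.

Now a right agent anywhere in $L$ and a left agent anywhere in $R$ would block. Each has utility at most $2A(27\Delta+m)$ before the swap, and at least $2A\cdot73\Delta$ after it. Therefore
\begin{equation}\label{eq:pure}
\text{$L$ has no right agent, or $R$ has no left agent.}
\end{equation}
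In either case $L$ has at least $M-m$ left agents and $R$ has at least $M-m$ right agents.

It follows that, in this arrangement or after one swap, the utility of an agent at $x$ is within $6A\Delta=0.06MA$ of
\[
M(A-x)\ \text{ in $L$},\qquad \tfrac32MA\ \text{ on a middle seat},\qquad M(A+x)\ \text{ in $R$}.
\]
Indeed, these are the utilities from $M$ left agents, from $75\Delta$ left and $75\Delta$ right agents, and from $M$ right agents. The actual neighbours are obtained by adding, removing or replacing at most $2\Delta+3m+2\le3\Delta$ agents, and all valuations lie in $[0,2A]$.

Middle agents have $|x|\le A/4$, so for them the first and third values are at most $\frac54MA$. Thus a left agent gains by moving from a middle seat to $L$, and every other agent gains by moving from $L$ to a middle seat. If a left agent were on a middle seat, then $L$ would contain an agent who is not a left agent, and the two would block. The same holds for right agents and $R$. So the middle agents fill the middle seats. The number of right agents in $L$ then equals the number of left agents in $R$, and both are $0$ by \eqref{eq:pure}.
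\end{proof}

From now on we only swap middle agents. A middle agent at $x$ on seat $v$ receives $2A(75\Delta+\mu_v)+2\tau_vx$ from her neighbours in $L\cup R$. Her utility is therefore
\begin{equation}\label{eq:mid}
150A\Delta+2A\Lambda x^2-2A\Lambda(x-c_v)^2+2\theta_vx-\sum_r|x-l_r|,
\end{equation}
where $r$ ranges over her middle neighbours.

\begin{claim}\label{cl:class}
Every middle agent is on a seat of her own class.
\end{claim}
\begin{proof}
Suppose not. Each class has as many agents as seats, so some seat holds an agent of larger class. Choose such a seat with the largest class $c$, and let $p$ be its occupant. Some seat of $p$'s own class is then wrongly occupied. Let $c'>c$ be the least class above $c$ with a wrongly occupied seat, and let $q$ be the occupant of that seat.

The class of $p$ is at least $c'$. The class of $q$ is less than $c'$, by the choice of $c$. It is in fact at most $c$, since all agents of the classes strictly between $c$ and $c'$ are correctly seated. So swapping $p$ and $q$ reduces $(x-c_v)^2$ by at least $\frac12$ for both. The last two terms of \eqref{eq:mid} have total absolute value at most $8\nu K+2Km\le10mK$. Each agent therefore gains at least $A\Lambda-20mK=4mK>0$, a contradiction.
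\end{proof}

From now on we only swap inner agents. The total distance from an inner agent on seat $v$ to her four price neighbours is $2K-2\delta_v$. With $C=150A\Delta-2K$, her utility is
\begin{equation}\label{eq:inner}
C+2\delta_v+2\theta_vx-\sum_r|x-l_r|,
\end{equation}
where $r$ now ranges over her inner neighbours.

\begin{claim}\label{cl:level}
Every inner agent is on a seat of her own level. For each $i\le N$, the agents on $T_i^+$ are at $w_i$, and those on $T_i^-$ are at $-w_i$.
\end{claim}
\begin{proof}
Let $i\le N$, and assume inductively that the agents of levels $1,\dots,i-1$ are on seats of their own levels. Consider an agent at $x$ on a seat $v$ of level $k\ge i$, so that $|x|\le w_i$. However the agents of levels $i,\dots,N+1$ are placed on the remaining inner seats, her utility is
\begin{equation}\label{eq:level}
C+\Gamma\Bigl(\frac12\sum_{j<k}w_j-k|x|\Bigr)+2\theta_vx+\eta,\qquad|\eta|\le3\nu w_i .
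\end{equation}
To see this, substitute \eqref{eq:delta} into \eqref{eq:inner}. Her distance to the occupant of a neighbouring seat of level $j\le N$ differs from $w_j$ by at most $2w_i$. For $j<i$ this holds because the occupant is at $\pm w_j$, and for $j\ge i$ because both numbers lie in $[0,2w_i]$. There are at most $\nu$ such seats. Of her $\Gamma k$ neighbours in $Z$, all but at most $\nu$ are at $0$, and the others are within $w_i$ of $0$. This proves \eqref{eq:level}.

Suppose that an agent $p$ of level $i$ is on a seat of level $k>i$. Then some agent $q$ of level greater than $i$ is on a seat of level $i$. The second term of \eqref{eq:level} at level $k$, minus the same term at level $i$, is
\[
\Gamma\sum_{j=i}^{k-1}\Bigl(\frac{w_j}2-|x|\Bigr).
\]
For $p$ this is at most $-\Gamma w_i/2$. For $q$, who has $|x|\le w_i/(4N)$, it is at least $\Gamma w_i/4$. So a swap gives each of them at least $25\nu w_i$ in this term. The last two terms of \eqref{eq:level} change by at most $22\nu w_i$. Hence $p$ and $q$ block, and this contradiction completes the induction.

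Finally, suppose that a seat of $T_i^+$ holds an agent at $-w_i$. One of the $H+1$ agents at $w_i$ is outside $T_i^+$, on a seat $v$ of level $i$ with $\theta_v\le0$. By \eqref{eq:level}, swapping the two gives each at least $8\nu w_i-6\nu w_i>0$. The argument for $T_i^-$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pls}]
A swap decreases the \emph{total length}, the sum of $|l_p-l_q|$ over all pairs of adjacent agents, by the sum of the gains of the two agents. So every arrangement whose total length no swap can decrease is stable, and the problem is in PLS.

For hardness, consider the stable arrangement analysed above. By Claim~\ref{cl:level}, there is $s\in\{-1,1\}^N$ such that the occupant of $z_j^\varepsilon$ is at $\varepsilon s_jw_j$ for all $j$ and $\varepsilon$. By \eqref{eq:min} and \eqref{eq:inner}, her utility is
\[
C_j+s_j\Bigl(\sum_{i<j}J_{ji}s_iw_j+\sum_{i>j}J_{ij}s_iw_i+\sum_{i\ge j}h_{ij}w_i\Bigr).
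\]
The number $C_j$ does not depend on $s$. It does not depend on $\varepsilon$ either, because $z_j^+$ and $z_j^-$ have equally many neighbours in each level. The remaining expression consists exactly of the terms of $\Psi$ that contain $s_j$. Swapping the occupants of $z_j^+$ and $z_j^-$ flips $s_j$, and so changes each of their utilities by the change in $\Psi$. By stability, no flip increases $\Psi$. Thus $s$, which can be read off in polynomial time, solves the instance of \textsc{triangular flip}.

It remains to meet the exact conditions of the theorem. All positions, and hence all utilities, are multiples of $1/Q$, where $Q=2(4\Gamma N)^N$. Let $n=2M+m$ and $\Omega=2^{n+4}nQ$. Give agent $p\in\{1,\dots,n\}$ the integer position
\[
l'_p=\Omega l_p+2^p,
\]
which has polynomially many bits, and use the valuations $D-|l'_p-l'_q|+1$. Since $l'_p\equiv2^p\pmod{2^{n+4}}$, the positions are distinct and none is the midpoint of two others. So the preferences are strict.

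Each new valuation is within $2^{n+2}$ of $\Omega$ times the old one. Each new gain from a swap is therefore within $n2^{n+3}$ of $\Omega$ times the old gain. A positive old gain is at least $1/Q$, and $\Omega/Q=n2^{n+4}$. Hence every pair that blocks in the old instance also blocks in the new one. Every stable arrangement of the new instance is thus stable in the old one, and Lemma~\ref{lem:tri} completes the proof.
\end{proof}

The total length is also the objective in graphical house allocation with identical valuations \cite{hosseini}. Its local minima are stable arrangements, so we obtain the following.

\begin{corollary}
Given an unweighted graph on $n$ vertices and $n$ distinct integers in binary, it is PLS-complete to find a bijection from the integers to the vertices such that no swap decreases the sum of the absolute differences along the edges.
\end{corollary}

\section{Conclusion}\label{sec:conc}
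For agents on a line, the left-to-right order suffices for stable seating on every graph under B-utility and W-utility, and the local rules that achieve this are essentially depth-first and breadth-first search. Under S-utility the order does not suffice, and with the positions known the problem is PLS-complete on general graphs.

Large positions are needed for the hardness result. With integer positions, each swap of a blocking pair decreases the total length by at least $1$, so a stable arrangement is reached within $n^2D$ swaps. Our reduction also uses seats of large and unequal degrees, and with them the additive constant in the valuations. We do not know whether the problem remains PLS-complete on regular graphs, on graphs of bounded degree, or on trees. It would also be of interest to characterise the seat graphs that have an S-universal order.

\end{document}
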